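# The Minimax Bias of Concave Surrogates for the Maximum Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu, Sasaki and Wan (2026) show that a concave surrogate for the maximum score identifies binary choice coefficients when the regressors are elliptical and the choice probability has a single index. We ask how much of this survives heteroskedasticity. We allow any expected score that is concave, observation by observation, in $m$ parameters from a compact convex set, followed by any transformation of its maximizer. Suppose that $d\ge2$ bounded regressors have a known law, with a density continuous and positive at the origin. Suppose also that the errors have a known smooth law, such as the logistic, except that their scale varies with the regressors by a relative amount $\gamma$. For $m\ge d-1$, we prove that the smallest worst-case population bias is $\gamma^{m/(d-1)+o(1)}$ as $\gamma\to0$. The lower bound holds for all $m$ and all $\gamma\le 1/2$. Its proof also shows that no such criterion identifies the coefficients under the conditional median restriction alone, whatever the law of the regressors.

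## 1 Introduction

Manski's (1975, 1985) maximum score criterion identifies binary choice coefficients under heteroskedasticity of unknown form. It is discontinuous, however, and its sample maximizer converges at the cube-root rate (Kim and Pollard, 1990).

Liu, Liu, Sasaki and Wan (2026), henceforth LLSW, replace it by a strictly concave function of finitely many parameters and obtain root-$n$ asymptotic normality. Their primitive conditions for identification are of the type used by Ruud (1983) and Li and Duan (1989). The regressors must have linear conditional means, and the choice probability must depend on them only through the index. The second condition does not follow from the conditional median restriction, and it excludes most forms of heteroskedasticity. One may hope to remove it by designing a better concave criterion, perhaps with auxiliary parameters.

The learning literature has negative results for convex losses applied to a linear score. Long and Servedio (2010) treat random label noise. Awasthi, Balcan, Haghtalab and Urner (2015) show that the hinge loss fails under bounded noise even for uniform regressors, whereas a sequence of localized hinge problems succeeds when the noise is small. Diakonikolas, Gouleakis and Tzamos (2019) rule out convex margin losses by choosing unfavorable regressors. Daniely, Linial and Shalev-Shwartz (2014) allow feature maps, with adversarial labels.

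Arbitrary convex losses are covered by another group of results. Ramaswamy and Agarwal (2016) and Finocchiaro, Frongillo and Waggoner (2021) bound the dimension of a consistent surrogate through its first-order condition at one distribution. Chornomaz, Moran and Waknine (2024) bound it by the VC and dual VC dimensions. For halfspaces their bound is of order $d$, however much accuracy is required.

This paper determines how much accuracy each parameter can buy. Let $\mathcal B_m(\gamma)$ be the smallest worst-case bias of a concave criterion with $m$ parameters under heteroskedasticity of relative size $\gamma\le1/2$. Under the conditions in the abstract, for every $\zeta>0$ there is $c>0$ such that
$$
(c\,\gamma^{1+\zeta})^{m/(d-1)}\ \le\ \mathcal B_m(\gamma)\ \le\ \gamma^{m/(d-1)}\qquad\text{for all } m\ge d-1 .
$$
The criterion may be tailored to the regressor law, the error law and $\gamma$, and it need not involve a linear score. Even so, an arbitrarily small amount of heteroskedasticity defeats every such criterion. Each further power of $\gamma$ costs $d-1$ parameters. Manski's criterion has $d-1$ parameters and no bias, so the cost is due to concavity. To our knowledge, no earlier lower bound for arbitrary concave criteria in this model grows with the required accuracy.

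**Organization:** Section 2 defines the model and the criteria. Section 3 states the two bounds, and Section 4 carries them to larger models. Section 5 concludes. The appendix contains the proofs.

## 2 Maximum Score and Its Concave Counterparts

The threshold-crossing model is
$$
Y=1\{X'b+\varepsilon\ge0\},\qquad \mathrm{Median}(\varepsilon\mid X)=0, \tag{2.1}
$$
where $X=(X_1,Z')'\in\mathbb R^d$ has law $\mu$. We put $p=d-1\ge1$ and normalize $b=(1,\beta')'$ with $\|\beta\|\le1$.

Let $\varepsilon=-U/s(X)$, where $U$ is independent of $X$ and has distribution function $F$. For fixed $\mu$, $F$ and $\gamma\in(0,1/2]$, the model $\mathcal P_\gamma$ consists of the pairs $(P,\beta)$ such that
$$
P(Y=1\mid X=x)=F\big(s(x)\,x'b\big)\quad\text{for a measurable } s \text{ with } |s-1|\le\gamma . \tag{2.2}
$$

**Assumption 2.1 (Regressors and Errors):**

(i) $\|X\|\le1$ almost surely.

(ii) $F(0)=1/2$, and on $[-3,3]$ the function $F$ is infinitely differentiable with derivative $F'>0$.

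(iii) Near the origin, $\mu$ has a density $f_X$ that is continuous and positive at the origin.

Part (ii) covers the logit and probit models. Part (iii) is used only for upper bounds. If $\mu$ is uniform on the unit ball and $s\equiv1$, we are in the elliptical single-index setting of LLSW's Section 4.

**Definition 1 (Concave Criterion):** A concave criterion with $m$ parameters is a triple $(\Theta,\ell,\tau)$. The set $\Theta\subset\mathbb R^m$ is nonempty, compact and convex. On an open convex set containing $\Theta$, the score $\theta\mapsto\ell(y,x,\theta)$ is concave for each $(y,x)$, and $\ell(y,\cdot,\theta)\in L^1(\mu)$. The decoder $\tau:\Theta\to\mathbb R^p$ is arbitrary.

The minimax bias over a model $\mathcal P$ is
$$
\mathcal B_m(\mathcal P)=\inf_{(\Theta,\ell,\tau)}\ \sup_{(P,\beta)\in\mathcal P}\ \sup_{\theta\in\arg\max_\Theta \mathbb E_P\ell(Y,X,\cdot)}\|\tau(\theta)-\beta\| ,
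$$
and we write $\mathcal B_m(\gamma)=\mathcal B_m(\mathcal P_\gamma)$. When the maximizer is unique and $\tau$ is continuous, $\tau(\theta)$ is the probability limit of the sample analog estimator. The LLSW criterion is the case $m=d$, with $\ell=y\phi(x'\theta)+(1-y)\phi(-x'\theta)$ and $\tau(\theta)=(\theta_2,\dots,\theta_d)'/\theta_1$.

## 3 Main Results

### 3.1 Distributions That a Concave Criterion Cannot Separate

Write $\langle e,g\rangle=\int eg\,d\mu$, and $\|g\|_w=\int w|g|\,d\mu$ for a weight $w\ge0$. For $|h|\le1/2$, let $Q_h(\theta)$ be the expected score when $X\sim\mu$ and $P(Y=1\mid X)=1/2+h(X)$. Then $Q_h$ is concave, and
$$
Q_{h+e}(\theta)=Q_h(\theta)+\langle e,\Delta_\theta\rangle,\qquad \Delta_\theta=\ell(1,\cdot,\theta)-\ell(0,\cdot,\theta).
$$
Define the regret $R_h(\theta)=\max_\Theta Q_h-Q_h(\theta)$. For a pair $\pi=(\theta,\tilde\theta)\in\Theta^2$, set
$$
\Delta_\pi=\Delta_\theta-\Delta_{\tilde\theta},\qquad R_h(\pi)=R_h(\theta)+R_h(\tilde\theta).
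$$

Concavity enters the lower bound through two lemmas. The first says that comparisons between nearly optimal parameters are close to an $m$-dimensional family of moments.

**Lemma 1 (Near Linearity):** *If $|h|\le1/2-\kappa$ with $\kappa>0$, then there is a subspace $V\subset L^1(\mu)$ with $\dim V\le m$ such that $\mathrm{dist}_{L^1}(\Delta_\pi,V)\le R_h(\pi)/\kappa$ for all $\pi\in\Theta^2$.*

The second shows when a change $e$ in the choice probability can be hidden by a correction bounded by $w$.

**Lemma 2 (Masking):** *Let $|h|\le1/2-\kappa$, $w\ge0$, $|e|+w\le\kappa/2$ and $v\ge0$. Suppose that*
$$
\langle e,\Delta_\pi\rangle\le\|\Delta_\pi\|_w+\tfrac12R_h(\pi)+v\qquad\text{for all }\pi\in\Theta^2 .
$$
*Then there is a function $a$ with $|a|\le w$ such that*
$$
\tfrac12R_h(\theta)-v\ \le\ R_{h+e+a}(\theta)\ \le\ \tfrac32R_h(\theta)+v\qquad\text{for all }\theta\in\Theta .
$$

If $v=0$, the two distributions have exactly the same maximizers. The next proposition reaches that situation for a large set of distributions at once. We write $|K|$ for the volume of $K$.

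**Proposition 1 (Common Maximizers):** *Fix $\kappa>0$, an integer $N\ge2$, and a probability measure $\nu$ on $K_0=[-1,1]^D$. Suppose that, for some $C_0,\sigma>0$,*
$$
\nu(K)\le C_0|K|^\sigma\qquad\text{for all compact convex }K. \tag{3.1}
$$
*There is $c>0$, depending only on these objects, such that the following holds for every law $\mu$, every $\gamma\in(0,1/2]$ and every concave criterion with $m\ge1$ parameters. Let $t_u(x)=f_0(x)+f(x)\cdot u$ be measurable functions with*
$$
(1+\gamma)|t_u|\le\tfrac12-\kappa,\qquad |t_u-t_{\tilde u}|\le c^m\gamma^{1/N}\qquad(u,\tilde u\in K_0). \tag{3.2}
$$
*Then there are a compact set $K\subset K_0$ and functions $h_u$, $u\in K$, such that*
$$
\nu(K)\ge c^m\gamma^{m(N+1)/(N-1)},\qquad |h_u-t_u|\le\gamma|t_u|,
$$
*and $\arg\max_\Theta Q_{h_u}$ is the same for all $u\in K$.*

Appendix A.3 gives the proof, whose idea is as follows. We keep a convex set of candidates $u$. If Lemma 2 cannot mask all of them, some comparison $\Delta_\pi$ separates them. We then pass to a fraction of order $\rho$ of the candidates, on which this comparison is nearly constant.

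After $k$ rounds, the comparisons produce a nearly triangular matrix with unit diagonal and norm $O(1/\gamma)$. Lemma 1 places this matrix within $O(\rho)$ of rank $m$. Its determinant therefore forces the process to stop by the time $\rho^k$ is roughly $\gamma^m$.

One difficulty is that heteroskedasticity cannot change the choice probability on the boundary $x'b=0$. Each round must therefore also move this boundary away from the regressor values on which the criterion relies.

### 3.2 Criteria That Attain the Bound

Sequential moments can be stacked into one system of estimating equations (Newey, 1984). With rapidly decreasing weights, they can also be approximated by one strictly concave program.

**Lemma 3 (Sequential Moments):** *For $j=1,\dots,m$, let $\varphi_j(y,x,\theta_1,\dots,\theta_{j-1})$ be measurable, smooth in $\theta$, and uniformly bounded together with its first two derivatives in $\theta$. Define recursively*
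$$
\vartheta_j(P)=\mathbb E_P\,\varphi_j\big(Y,X,\vartheta_1(P),\dots,\vartheta_{j-1}(P)\big).
$$
*Let $\Theta=[-M,M]^m$ with $M=1+\max_j\sup|\varphi_j|$. For small $\delta>0$, the score*
$$
\ell(y,x,\theta)=-\sum_{j=1}^m\delta^{2j}(\theta_j-\varphi_j)^2
$$
*is strictly concave on $(-2M,2M)^m$. As $\delta\to0$, its population maximizer over $\Theta$ converges to $\vartheta(P)$ uniformly in $P$.*

A moment localized near the current estimate of the boundary measures one component of the estimation error, up to a factor $1\pm\gamma$. Each parameter thus shrinks an ellipsoid of candidates by the factor $\gamma$ in one direction. The directions can be chosen so that the final ellipsoid is a ball.

**Proposition 2 (Attainable Bias):** *Under Assumption 2.1, $\mathcal B_m(\gamma)\le\gamma^{m/p}$ for all $m\ge p$ and $\gamma\in(0,1/2]$. This remains true if the infimum is restricted to smooth, strictly concave scores and linear decoders.*

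The proofs are in Appendices A.4 and A.5. These criteria serve only to show sharpness: they are badly conditioned and use few observations, and we do not propose them for practice.

### 3.3 Summary of the Main Results

A polynomial approximation of $F$ turns Proposition 1 into a lower bound for (2.2). Together with Proposition 2, this gives the main theorem, proved in Appendix A.6.

**Theorem 1 (Minimax Bias):** *Suppose that Assumption 2.1 (i)–(ii) holds. For every $\zeta>0$ there is $c>0$, depending only on $(\zeta,d,F)$, such that*
$$
\mathcal B_m(\gamma)\ge(c\,\gamma^{1+\zeta})^{m/(d-1)}\qquad\text{for all } m\ge1,\ \gamma\in(0,1/2].
$$
*If Assumption 2.1 (iii) also holds and $m\ge d-1$, then $\mathcal B_m(\gamma)\le\gamma^{m/(d-1)}$, and hence*
$$
\lim_{\gamma\to0}\frac{\log\mathcal B_m(\gamma)}{\log\gamma}=\frac m{d-1}.
$$

The unfavorable distributions share their entire set of maximizers. No rule for selecting from that set can therefore avoid the lower bound.

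## 4 Larger Models

### 4.1 Unknown Error and Regressor Distributions

Fix $L\ge1$. Let $\mathcal U_\gamma$ be the union of the models $\mathcal P_\gamma$ over all $(F,\mu)$ that satisfy Assumption 2.1 and two further conditions. First, $F'(0)$ and $f_X(0)$ lie in $[1/L,L]$. Second, $F'$ and $f_X$ are $L$-Lipschitz within distance $1/L$ of the origin. Take $L$ large enough that this class is nonempty.

**Corollary 1:** *For every $\zeta>0$ there is $c>0$ such that, for all $m\ge d$ and $\gamma\in(0,1/2]$,*
$$
(c\,\gamma^{1+\zeta})^{m/(d-1)}\le\mathcal B_m(\mathcal U_\gamma)\le(2\gamma)^{(m-1)/(d-1)} .
$$

In the exponent, not knowing $F$ and $\mu$ costs at most one parameter.

### 4.2 The Conditional Median Model

Now let $\mu$ be any law on $\mathbb R^d$, bounded or not, and fix $c_*\in(0,1/10]$. Let $\mathcal M$ consist of the models (2.1) with $X\sim\mu$ whose choice probability $\eta$ satisfies the margin condition
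$$
\mathrm{sign}(x'b)\,\big(\eta(x)-\tfrac12\big)\ge c_*\,|x'b|\big/\max\{1,\|x\|\}.
$$

**Corollary 2:** *There is $C$, depending only on $d$, such that $\mathcal B_m(\mathcal M)\ge e^{-Cm}$ for every $\mu$ and every $m\ge1$. If $\mu$ satisfies Assumption 2.1 (iii), then*
$$
\mathcal B_m(\mathcal M)\le\sqrt{d-1}\;2^{-\lfloor m/(d-1)\rfloor}.
$$

Thus no assumption on the regressors can replace LLSW's single-index condition, for their criterion or for any other in Definition 1. For Gaussian regressors in fixed dimension, the number of parameters needed for worst-case bias $\delta$ is of exact order $\log(1/\delta)$.

## 5 Conclusions

A concave criterion with finitely many parameters cannot match the robustness of the maximum score to heteroskedasticity. It can approach that robustness geometrically, and in the model (2.2) the optimal exponent is $m/(d-1)$.

Two gaps remain. For fixed $\gamma$ we determine the order of $\log\mathcal B_m$, but not its constant. When $F$ and $\mu$ are unknown, the exponent is located only between $(m-1)/(d-1)$ and $m/(d-1)$. Our results concern population bias and do not address its trade-off with sampling variance.

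## Appendix A: Mathematical Proofs

Inequalities between functions of $x$ are understood $\mu$-almost everywhere. On a box, a concave function is bounded in absolute value by three times its largest absolute value at the vertices and the center. By dominated convergence, $\theta\mapsto\Delta_\theta$ is therefore continuous into $L^1(\mu)$.

### A.1 Proof of Lemma 1

Let $\theta^*$ maximize $Q_h$ on $\Theta$. Some supergradient $\xi$ of $Q_h$ at $\theta^*$ satisfies $\xi'(\theta-\theta^*)\le0$ on $\Theta$.

For an integrand that is concave and integrable on an open convex set, every supergradient of the expectation is the expectation of an integrable selection of supergradients (Ioffe and Tikhomirov, 1969). Hence $\xi=\mathbb E\,\psi(Y,X)$, where
$$
r_\theta(y,x):=\ell(y,x,\theta^*)+\psi(y,x)'(\theta-\theta^*)-\ell(y,x,\theta)\ge0 .
$$
We have $\mathbb E\,r_\theta=R_h(\theta)+\xi'(\theta-\theta^*)\le R_h(\theta)$. Both outcomes have conditional probability at least $\kappa$, so
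$$
\int\{r_\theta(0,\cdot)+r_\theta(1,\cdot)\}\,d\mu\le R_h(\theta)/\kappa .
$$
Let $V$ be spanned by the coordinates of $\psi(1,\cdot)-\psi(0,\cdot)$. Then $\Delta_\theta-\Delta_{\theta^*}$ is within $R_h(\theta)/\kappa$ of $V$. Apply this to both members of $\pi$ and subtract. $\square$

### A.2 Proof of Lemma 2

For $|a|\le w$, define
$$
J(a,\pi)=\langle e+a,\Delta_\pi\rangle-\tfrac12R_h(\pi)=\tfrac12Q_{h+2(e+a)}(\theta)+\tfrac12Q_{h-2(e+a)}(\tilde\theta)-\max_\Theta Q_h .
$$
Since $|h\pm2(e+a)|\le1/2$, the function $J$ is concave and continuous in $\pi$. It is affine and weak\* continuous in $a$, which ranges over a weak\* compact convex set. The minimax theorem (Sion, 1958) gives
$$
\min_a\max_\pi J=\max_\pi\big\{\langle e,\Delta_\pi\rangle-\|\Delta_\pi\|_w-\tfrac12R_h(\pi)\big\}\le v .
$$
Fix a minimizing $a$. Using both orderings of $\pi$, we obtain
$$
\Big|Q_{h+e+a}(\tilde\theta)-Q_{h+e+a}(\theta)-\{R_h(\theta)-R_h(\tilde\theta)\}\Big|\le\tfrac12\{R_h(\theta)+R_h(\tilde\theta)\}+v .
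$$
The upper bound follows by maximizing over $\tilde\theta$. The lower bound follows by taking $\tilde\theta$ with $R_h(\tilde\theta)=0$. $\square$

### A.3 Proof of Proposition 1

The argument has the form of a resisting oracle (Nemirovski and Yudin, 1983). Step 1 adapts the two-ends reduction of Wolff (1995). Step 6 is related to the determinant bound for greedy bases of DeVore, Petrova and Wojtaszczyk (2013).

**Step 1: Refining a set of candidates.** A *body* is a compact convex subset of $K_0$ with positive volume. Put $\Psi(K)=\nu(K)/|K|^{\sigma/N}$. By (3.1),
$$
\Psi(K)\le C_0^{1/N}\nu(K)^{1-1/N}. \tag{A.1}
$$
Call a body $K$ *spread* if $\nu(K)>0$ and $\Psi(K')\le2\Psi(K)$ for all bodies $K'\subset K$. Every body $K'$ with $\nu(K')>0$ contains a spread body with $\Psi\ge\Psi(K')/2$. Indeed, $\Psi$ is bounded, so we may take a sub-body that attains half of its supremum over sub-bodies.

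Fix $\alpha\in(0,1/32]$ with $2(4\alpha D)^{\sigma/N}\le1/8$, and put $c_1=(1+4/\alpha)^{-D}/8$.

*Claim.* Let $K$ be spread, and let $W(x)=\max_{\delta\in K-K}f(x)\cdot\delta$. Let $\rho\in(0,1]$, and let $g,\bar g\in L^1(\mu)$ with $\max_{\delta\in K-K}\langle f\cdot\delta,g\rangle=1$. Then there are a spread body $K^+\subset K$ and a measurable set $E$ of regressor values such that:

(a) $K^+-K^+\subset\alpha(K-K)$, and $|\langle f\cdot\delta,g\rangle|\le\rho$ for $\delta\in K^+-K^+$;

(b) $|t_u|\ge\alpha W$ outside $E$ for all $u\in K^+$, and $\int_EW|\bar g|\,d\mu\le\frac14\|\bar g\|_W$;

(c) $\Psi(K^+)\ge c_1\rho\,\Psi(K)$.

To prove this, fix $x$ with $W(x)>0$. The affine function $u\mapsto t_u(x)$ has range of length $W(x)$ on $K$. Over each of its level sets, $K$ contains the two cones with apexes at a maximizer and a minimizer. Its density under the uniform law on $K$ is therefore at most $D/W(x)$.

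It follows that $\{u\in K:|t_u(x)|\le2\alpha W(x)\}$ has volume at most $4\alpha D|K|$. Since $K$ is spread, this set has $\nu$-measure at most $\nu(K)/8$.

Let $E_u=\{x:|t_u(x)|\le2\alpha W(x)\}$, and call $u$ *good* if $\int_{E_u}W|\bar g|\,d\mu\le\frac14\|\bar g\|_W$. By Fubini's theorem and Markov's inequality, the good points of $K$ have measure at least $\nu(K)/2$.

Cover $K$ by at most $(1+4/\alpha)^D$ translates of $(\alpha/2)(K-K)$. Cover it also by at most $2/\rho$ slabs, on each of which $\langle f\cdot u,g\rangle$ varies by at most $\rho$. Some intersection $K'$ of $K$, a translate and a slab contains good points of measure at least $2c_1\rho\,\nu(K)$. By (3.1), $K'$ is a body.

Take $E=E_{u^*}$ for a good $u^*\in K'$, and take a spread $K^+\subset K'$ with $\Psi(K^+)\ge\Psi(K')/2$. Then (a) and (c) hold. Part (b) holds because $|t_u-t_{u^*}|\le\alpha W$ for $u\in K'$.

**Step 2: The construction.** Set
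$$
\bar\gamma=\alpha\gamma/4,\qquad\Gamma=3/\bar\gamma,\qquad\rho=\Gamma^{-1/N}/7,\qquad k=m(N+1),\qquad\lambda=\frac{\kappa\rho}{24\cdot16^k}.
$$
If $c$ is small enough, (3.2) gives $|t_u-t_{\tilde u}|\le\lambda$ on $K_0$.

Fix a spread body $K_1$ and a point $u_1\in K_1$. Put $h_1=t_{u_1}$ and $\omega_1=0$. At round $j$ we have a spread body $K_j$, a point $u_j\in K_j$, a function $h_j$ and a weight $\omega_j$. Write
$$
C_j=K_j-K_j,\qquad W_j=\max_{\delta\in C_j}f\cdot\delta,\qquad R_j=R_{h_j},
$$
and define
$$
v_j=\max_{\delta\in C_j,\ \pi\in\Theta^2}\big\{\langle f\cdot\delta,\Delta_\pi\rangle-\bar\gamma\|\Delta_\pi\|_{\omega_j}-\tfrac12R_j(\pi)\big\}\ \ge0 .
$$
If $v_j=0$, stop. Otherwise let $(\delta_j,\pi_j)$ attain the maximum, and put
$$
\xi_j=\langle f\cdot\delta_j,\Delta_{\pi_j}\rangle\ge v_j,\qquad g_j=\Delta_{\pi_j}/\xi_j .
$$
Since $v_j>0$,
$$
\max_{\delta\in C_j}\langle f\cdot\delta,g_j\rangle=\langle f\cdot\delta_j,g_j\rangle=1,\qquad\|g_j\|_{\omega_j}\le1/\bar\gamma,\qquad R_j(\pi_j)\le2\xi_j . \tag{A.2}
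$$

Let $V_j=\mathrm{span}(g_1,\dots,g_j)$ and $V_0=\{0\}$. Let $\bar g_j$ minimize $\|\cdot\|_{W_j+\omega_j}$ over $g_j+V_{j-1}$. The claim, applied to $(K_j,g_j,\bar g_j)$, gives $K_{j+1}$ and $E_j$. Put
$$
w_j=W_j1_{E_j^c},\qquad\omega_{j+1}=\tfrac12\omega_j+w_j .
$$
Finally, choose any $u_{j+1}\in K_{j+1}$. Apply Lemma 2 with $h=h_j$, $e=t_{u_{j+1}}-t_{u_j}$, $w=\bar\gamma\omega_j$ and $v=v_j$. It gives a function $a_j$ with $|a_j|\le\bar\gamma\omega_j$ such that
$$
h_{j+1}:=t_{u_{j+1}}+a_1+\dots+a_j
$$
satisfies
$$
\tfrac12R_j-v_j\le R_{j+1}\le\tfrac32R_j+v_j\quad\text{on }\Theta . \tag{A.3}
$$

**Step 3: The corrections are admissible.** We check the size conditions of Lemma 2. By (a), $W_{i+1}\le\alpha W_i$. Hence $W_j\le\lambda$, $\omega_j\le2\lambda$, and $|e|+w\le2\lambda\le\kappa/2$.

Fix $u\in K_j$ and $x$. If $x\in E_i$ for every $i<j$, then all these $w_i(x)$ vanish. Otherwise let $i_0<j$ be the first index with $x\notin E_{i_0}$. By (b),
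$$
\sum_{i<j}w_i(x)\le2W_{i_0}(x)\le2|t_u(x)|/\alpha .
$$
Since $\sum_{i\le j}\omega_i\le2\sum_{i<j}w_i$, we conclude that
$$
\bar\gamma\sum_{i\le j}\omega_i\le\gamma|t_u|\qquad\text{for all }u\in K_j . \tag{A.4}
$$
In particular $|h_j|\le(1+\gamma)|t_{u_j}|\le1/2-\kappa$, so each round is well defined.

Suppose that the process stops at round $j$. For each $u\in K_j$, apply Lemma 2 with $h=h_j$, $e=t_u-t_{u_j}$, $w=\bar\gamma\omega_j$ and $v=0$. The resulting function $h_u=h_j+e+a$ has the same maximizers as $h_j$. By (A.4), $|h_u-t_u|\le\gamma|t_u|$.

If moreover $j\le k$, then (c) gives $\Psi(K_j)\ge(c_1\rho)^k\Psi(K_1)$. By (A.1), $\nu(K_j)\ge c^m\gamma^{m(N+1)/(N-1)}$ for small enough $c$, and the proposition follows.

It remains to exclude the case $v_1,\dots,v_k>0$. We assume this case from now on.

**Step 4: The comparisons are nearly $m$-dimensional.** Let $j<k$ and $\delta\in C_{j+1}\subset\alpha C_j$. The definition of $v_j$ and (A.3) give
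$$
\begin{aligned}
\langle f\cdot\delta,\Delta_\pi\rangle&\le\alpha\big\{\bar\gamma\|\Delta_\pi\|_{\omega_j}+\tfrac12R_j(\pi)+v_j\big\}\\
&\le\bar\gamma\|\Delta_\pi\|_{\omega_{j+1}}+\alpha R_{j+1}(\pi)+3\alpha v_j .
\end{aligned}
$$
Thus $v_{j+1}\le v_j$, and so $v_i\le\xi_j$ for $i\ge j$. By (A.3),
$$
R_{i+1}(\pi_j)\le\tfrac32R_i(\pi_j)+2\xi_j\qquad(i\ge j).
$$
Starting from (A.2), this yields $R_k(\pi_j)\le6(3/2)^{k-j}\xi_j\le3\cdot2^k\xi_j$. Lemma 1, applied at $h_k$, now provides a single space $V$ with $\dim V\le m$ and
$$
\mathrm{dist}_{L^1}(g_j,V)\le3\cdot2^k/\kappa\qquad(j=1,\dots,k). \tag{A.5}
$$

**Step 5: The comparisons do not concentrate on the boundary.** We show by induction on $j$ that
$$
\|g\|_{W_j}\le4\|g\|_{\omega_{j+1}}\qquad\text{for all }g\in V_j . \tag{A.6}
$$
Write $\|\cdot\|_*=\|\cdot\|_{W_j+\omega_j}$, and decompose $g=z\bar g_j+\tilde g$ with $z\in\mathbb R$ and $\tilde g\in V_{j-1}$. The choice of $\bar g_j$ gives $\|z\bar g_j\|_*\le\|g\|_*$, and hence $\|\tilde g\|_*\le2\|g\|_*$.

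For $j=1$ we have $\tilde g=0$. For $j>1$ the induction hypothesis gives
$$
\|\tilde g\|_{W_j}\le\alpha\|\tilde g\|_{W_{j-1}}\le4\alpha\|\tilde g\|_{\omega_j}\le\tfrac14\|g\|_* .
$$
Together with (b), this shows that $\int_{E_j}W_j|g|\,d\mu\le\frac12\|g\|_*$. Since
$$
\|g\|_*=\int_{E_j}W_j|g|\,d\mu+\|g\|_{w_j+\omega_j},
$$
we obtain $\|g\|_*\le2\|g\|_{w_j+\omega_j}\le4\|g\|_{\omega_{j+1}}$. This proves (A.6).

**Step 6: The determinant.** By (A.6), the functional $g\mapsto\langle f\cdot\delta_i,g\rangle$ is bounded on $V_i$ by $4\|g\|_{\omega_{i+1}}$. The Hahn–Banach theorem in $L^1(\omega_{i+1}d\mu)$ gives a function $e_i$ with
$$
|e_i|\le4\omega_{i+1},\qquad\langle e_i,g\rangle=\langle f\cdot\delta_i,g\rangle\quad(g\in V_i).
$$
Define the $k\times k$ matrix $G_{ij}=4^{i-j}\langle e_i,g_j\rangle$. Its entries satisfy the following bounds.

- By (A.2), $G_{ii}=1$.
- For $i>j$, we have $\delta_i\in\alpha^{i-j-1}C_{j+1}$. By (a), $|G_{ij}|\le4\rho\,8^{-(i-j-1)}$.
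- For $i<j$, we have $\omega_{i+1}\le2^{j-i-1}\omega_j$. By (A.2), $|G_{ij}|\le2^{1-(j-i)}/\bar\gamma$.

Let $T$ be the upper triangular part of $G$, including the diagonal. Summing over diagonals gives the operator norm bounds $\|T\|\le1+2/\bar\gamma\le\Gamma$ and $\|G-T\|\le5\rho$.

Now replace each $g_j$ in the definition of $G$ by a nearest element of $V$. The resulting matrix has rank at most $m$. Since $|e_i|\le8\lambda$, (A.5) shows that it differs from $G$ in norm by at most
$$
k\cdot4^k\cdot8\lambda\cdot3\cdot2^k/\kappa\le\rho .
$$
The $(m+1)$th singular value of $T$ is therefore at most $6\rho$. Hence
$$
1=\det T\le\Gamma^m(6\rho)^{k-m}=(6/7)^{mN}<1,
$$
which is a contradiction. $\square$

### A.4 Proof of Lemma 3

The $j$th summand of $-\ell$ depends only on $\theta_1,\dots,\theta_j$. Multiply the Hessian of $-\ell$ on both sides by $\mathrm{diag}(\delta^{-1},\dots,\delta^{-m})$. The $j$th summand then contributes $2$ to entry $(j,j)$, and $O(\delta^{2j-i-l})=O(\delta)$ to every other entry $(i,l)$ with $i,l\le j$. The result is $2I+O(\delta)$, uniformly in $(y,x)$ and $\theta\in(-2M,2M)^m$. This proves strict concavity.

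The $j$th partial derivative of the expected score is
$$
-2\delta^{2j}\big\{\theta_j-\mathbb E_P\varphi_j(Y,X,\theta_1,\dots,\theta_{j-1})+O(\delta^2)\big\}.
$$
For small $\delta$ it points inward at $\theta_j=\pm M$. The maximizer is thus interior, and each expression in braces vanishes there. Since the $\varphi_j$ are Lipschitz in $\theta$, induction on $j$ gives $\theta_j=\vartheta_j(P)+O(\delta^2)$, uniformly in $P$. $\square$

### A.5 Proof of Proposition 2

**Step 1: Directions.** We construct unit vectors $n_1,\dots,n_m\in\mathbb R^p$ such that the matrices
$$
A_0=I,\qquad A_j=A_{j-1}\{I-(1-\gamma)n_jn_j'\}
$$
satisfy $\|A_m\|=\gamma^{m/p}$. The construction works for any $\gamma\in(0,1)$. It is a multiplicative analog of the spectral tetris construction of Casazza et al. (2011).

Put $q=m/p\ge1$, and write singular values as powers of $\gamma$. For $j<m$ we maintain exponents of the form $(q,\dots,q,z,0,\dots,0)$, with $0\le z<q$ and with sum $j$.

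If $z+1\le q$, let $n_{j+1}$ be the right singular vector with exponent $z$. This replaces $z$ by $z+1$.

If $z+1>q$, then a further exponent $0$ is present, because $j+1\le pq$. Rotate $n_{j+1}$ from the right singular vector for $z$ to one for $0$. Only these two exponents change, and their new sum is $z+1$. The larger one moves continuously from $z+1>q$ to $\max\{z,1\}\le q$. Some position therefore gives the pair $(q,z+1-q)$, where $z+1-q<q$.

After $m$ steps, all exponents equal $q$.

**Step 2: Local moments.** Let $\chi$ be a smooth probability density supported in the unit ball of $\mathbb R^d$. For a point $x^*$ and a small $r>0$, put
$$
\varphi^{x^*}(y,x)=r^{-1-2d}\,(y-\tfrac12)\,\chi\big((x-rx^*)/r^2\big).
$$
Substituting $x=rx^*+r^2\tilde x$ shows that, as $r\to0$,
$$
\mathbb E_P\varphi^{x^*}=F'(0)f_X(0)\,\bar s\;x^{*\prime}b+o(1). \tag{A.7}
$$
Here $\bar s\in[1-\gamma,1+\gamma]$ is a local average of $s$. The remainder is uniform over $\mathcal P_\gamma$ and over bounded sets of $x^*$.

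**Step 3: Recursion.** Starting from $\hat\beta_0=0$, define
$$
z_j=(A_{j-1}^{-1})'n_j,\qquad x_j^*=(-z_j'\hat\beta_{j-1},\,z_j')',\qquad\hat\beta_j=\hat\beta_{j-1}+\theta_jA_{j-1}n_j .
$$
Take $\varphi_j=\varphi^{x_j^*}/\{F'(0)f_X(0)\}$ and $\tau(\theta)=\hat\beta_m$. The point $x_j^*$ is affine in $\theta_1,\dots,\theta_{j-1}$, so Lemma 3 applies.

At $\theta=\vartheta(P)$, write $\beta-\hat\beta_j=A_je_j$, so that $\|e_0\|\le1$. Then $x_j^{*\prime}b=n_j'e_{j-1}$, and (A.7) gives $\vartheta_j=\bar s_j\,n_j'e_{j-1}+o(1)$. Up to $o(1)$, the vector $e_j$ is thus obtained from $e_{j-1}$ by multiplying its $n_j$ component by $(1-\bar s_j)/\gamma\in[-1,1]$.

Hence $\|e_m\|\le1+o(1)$ and $\|\beta-\hat\beta_m\|\le\gamma^{m/p}+o(1)$. Let $\delta\to0$ in Lemma 3, and then let $r\to0$. $\square$

### A.6 Proof of Theorem 1

In view of Proposition 2, only the lower bound needs proof. Choose $N\ge2$ with
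$$
\frac pN+\frac{N+1}{N-1}\le1+\zeta .
$$
All constants below depend only on $(N,d,F)$.

**Step 1: An affine family.** Write $H(t)=F(t)-\frac12=t\,q(t)$, where $q$ is smooth and positive on $[-3,3]$. Let $\beta=r\bar\beta$ with $\|\bar\beta\|\le1$ and $r\le1$. For $x=(x_1,z')'$, the function
$$
(x_1+z'\beta)\sum_{i<N}q^{(i)}(x_1)\,(z'\beta)^i/i!
$$
is a polynomial in $\bar\beta$ of degree at most $N$. Its constant term is $H(x_1)$, and its other coefficients are $O(r)$.

Let $\Phi(\bar\beta)\in[-1,1]^D$ list the monomials of degrees $1$ to $N$. The polynomial equals $t_{\Phi(\bar\beta)}(x)$ for an affine family $t_u=H(x_1)+f\cdot u$ with $\|f\|\le Cr$. By Taylor's theorem,
$$
|t_{\Phi(\bar\beta)}(x)-H(x'b)|\le Cr^N|H(x'b)| . \tag{A.8}
$$

**Step 2: The measure.** Let $\nu$ be the law of $\Phi(\bar\beta)$ for $\bar\beta$ uniform on the unit ball. We use the multivariate Remez inequality (Brudnyi and Ganzburg, 1973). It implies that a nonzero polynomial $S$ of degree at most $N$ satisfies $|S|\le t\sup|S|$ on a fraction at most $Ct^{1/N}$ of the unit ball, where the supremum is over that ball.

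By John's theorem, a compact convex $K\subset\mathbb R^D$ lies in a slab
$$
\{u:|n\cdot u-a|\le C|K|^{1/D}\},\qquad\|n\|=1 .
$$
By equivalence of norms, the polynomial $n\cdot\Phi-a$ has supremum norm bounded below by a positive constant. Thus (3.1) holds with $\sigma=1/(ND)$.

**Step 3: Membership in the model.** Define $\kappa>0$ by $\max\{|H(1)|,|H(-1)|\}=1/2-3\kappa$. Choose $c_0\in(0,\kappa]$ with $3c_0\le\min F'/\max F'$, where the extrema are over $[-3,3]$. For $|t|\le\sqrt2$,
$$
|H((1\pm\gamma)t)-H(t)|\ge3c_0\gamma|H(t)| .
$$
Consequently, any measurable $h$ with
$$
|h(x)-H(x'b)|\le3c_0\gamma|H(x'b)| \tag{A.9}
$$
equals $H(s(x)x'b)$ for a measurable $s$ with $|s-1|\le\gamma$. Explicitly, take $s=H^{-1}(h)/(x'b)$ where $x'b\ne0$, and $s=1$ elsewhere.

**Step 4: Conclusion.** Take $r=c_2^m\gamma^{1/N}$. For small enough $c_2$, condition (3.2) holds with $c_0\gamma$ in place of $\gamma$, and $Cr^N\le c_0\gamma$ in (A.8). Apply Proposition 1 to any given criterion.

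For $\Phi(\bar\beta)\in K$, the function $h_{\Phi(\bar\beta)}$ satisfies (A.9). It therefore defines a member of $\mathcal P_\gamma$ with coefficient $\beta=r\bar\beta$. All these members share a maximizer $\theta$, and their coefficients fill a fraction $\nu(K)$ of the ball of radius $r$. Any ball centered at $\tau(\theta)$ that contains them has radius at least
$$
r\,\nu(K)^{1/p}\ \ge\ c_3^m\,\gamma^{\frac1N+\frac mp\cdot\frac{N+1}{N-1}}\ \ge\ (c_3^p\,\gamma^{1+\zeta})^{m/p}.\qquad\square
$$

### A.7 Proof of Corollary 1

The lower bound follows by applying Theorem 1 to one fixed pair $(F,\mu)$ in the class.

For the upper bound, note that (A.7) is uniform over $\mathcal U_\gamma$. Spend a first parameter $\theta_0$ on the moment at $x^*=(1,0')'$. Its value is $F'(0)f_X(0)\bar s_0+o(1)$, which lies in $[1/(3L^2),2L^2]$ for small $r$.

In the remaining $m-1$ moments, replace the factor $1/\{F'(0)f_X(0)\}$ by a smooth, compactly supported function of $\theta_0$ that equals $(1-\gamma^2)/\{(1+\gamma^2)\theta_0\}$ on this interval. The role of $\bar s_j$ is then played by
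$$
\frac{1-\gamma^2}{1+\gamma^2}\cdot\frac{\bar s_j}{\bar s_0}\in[1-\gamma^*,1+\gamma^*],\qquad\gamma^*=\frac{2\gamma}{1+\gamma^2}<1 .
$$
Apply Appendix A.5 with $(\gamma^*,m-1)$ in place of $(\gamma,m)$. $\square$

### A.8 Proof of Corollary 2

For the lower bound, let $F$ be logistic and $\gamma=1/2$, and take $\varepsilon=-\max\{1,\|X\|\}\,U/s(X)$. These models belong to $\mathcal M$, because $|H(t/2)|\ge|t|/10$ for $|t|\le\sqrt2$. Proposition 1 holds for every $\mu$. Appendix A.6 therefore applies with $x$ replaced by $x/\max\{1,\|x\|\}$ in the index and in $t_u$, and it gives the bound $e^{-Cm}$.

For the upper bound, we spend $\lfloor m/p\rfloor$ parameters on bisection for each coordinate $\beta_l$. Fix a tolerance $t>0$. For $|a|\le1$, let $x^*$ be the point with $x^{*\prime}b=\beta_l-a$ for all $\beta$.

If $|\beta_l-a|\ge t$ and $r$ is small, the margin condition shows that $\mathbb E_P\varphi^{x^*}$ has the sign of $\beta_l-a$ and has magnitude at least $c_*f_X(0)t/2$. Let $S$ be a smooth function with $|S|\le1$ that equals the sign function at and beyond this magnitude.

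Put $a_0=0$ and $a_i=a_{i-1}+2^{-i}S(\theta_i)$, where $\theta_i$ is the moment at $a=a_{i-1}$. Considering separately the cases $|\beta_l-a_{i-1}|\ge t$ and $|\beta_l-a_{i-1}|<t$, induction gives
$$
|\beta_l-a_i|\le2^{-i}+t .
$$
Assign the moment $0$ to any unused parameters. The decoder that reports the final $a_i$ for each coordinate is Lipschitz. Apply Lemma 3 and let $t\to0$. $\square$
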